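# Forced Exploration Must Come in Bursts: Piecewise Stationary MABs Without Change-Point Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection Augmented Bandit (DAB) procedures combine a stationary bandit algorithm, a change detector and evenly spaced forced exploration. When the change-points are well separated, they attain regret $\tilde O(\sqrt{N_TT})$ without knowing the number of changes $N_T$. The separation has been conjectured to be unnecessary. We disprove this conjecture for every detector with a small false alarm probability: missed changes can cascade until the end of the horizon and cause linear regret. We then determine what must replace separation. Every policy that is near-optimal for all $N_T$ has to explore in bursts, even when nothing changes. For Gaussian rewards, it must pull an arm with gap $\Delta$ about $\log T/\Delta^2$ times in some window so short that a typical such window contains no pull of that arm. Bursts longer by any constant factor suffice for all sub-Gaussian rewards. For shorter bursts and Gaussian rewards, we find the exact minimax regret exponent, which is governed by the Ingster–Donoho–Jin detection boundary.

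## I. Introduction

In a piecewise stationary multi-armed bandit (PS-MAB), an agent pulls one arm $a_t$ out of $A\ge2$ at each time $t\in[T]$. Rewards are independent, with means $\mu_{a,t}\in[0,1]$ and $1$-sub-Gaussian noise. Their laws are fixed in advance and change at $N_T$ unknown times. We write $L_T$ for the length of the shortest stationary interval. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{a,t}-\mu_{a_t,t}\Big).$$
In a stationary instance, $\Delta_a$ denotes the suboptimality gap of arm $a$. The number of arms is fixed, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on it.

A common approach to PS-MABs is to run a stationary bandit algorithm $\mathcal B$, force an occasional pull of every arm, and restart when a detector $\mathcal D$ raises an alarm [2]–[4]. Huang, Gerogiannis, Bose and Veeravalli [1] gave a modular analysis of these DAB procedures. They obtain regret $O(\sqrt{N_TT\log T})$, without knowledge of $N_T$, when the changes are bounded below in size and $L_T$ exceeds a large multiple of $\sqrt{T\log T}$. Similar separation conditions appear for GLR-klUCB [4] and in extensions to structured bandits and reinforcement learning [5], [6].

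In the simulations of [1], a detector that misses one change soon catches a later one. The authors therefore expect the rate to survive without separation, and they leave the analysis of cascades of missed changes open. The algorithms AdSwitch [7] and MASTER [8] need no separation, but they explore differently, in long bursts placed at random. We show that this difference is essential and quantify it exactly.

First, **cascades do occur** (Corollary 1). A DAB procedure can have linear regret with $L_T\asymp\sqrt{T/\log T}$. It can be polynomially suboptimal with $L_T\ge c\sqrt{T\log T}$ for a small $c>0$. The separation required in [1] is thus necessary up to a constant factor.

Second, **every near-optimal policy explores in bursts** (Corollary 2). Suppose a policy has regret $\tilde O(\sqrt{(N_T+1)T})$ for all $N_T$. On a stationary Gaussian instance, it must make nearly $\log T/\Delta_a^2$ pulls of arm $a$ inside one late window that is polynomially shorter than $\sqrt T$. This is half of what the Lai–Robbins bound [9] requires over the whole horizon.

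Third, **the price of shorter bursts can be computed** (Corollary 3). Limit the bursts on stationary instances to $r\log T/\Delta_a^2$ pulls, and allow $T^\zeta$ changes. The minimax regret for Gaussian rewards is then $T^{\chi(\zeta,r)+o(1)}$, where
$$\chi(\zeta,r)=\frac12+\max\Big\{\frac\zeta2,\ \min\{\zeta,\psi(r)\}\Big\},\qquad
\psi(r)=\begin{cases}\frac14-\frac r2,&0<r\le\frac14,\\[2pt] \frac12(1-\sqrt r)^2,&\frac14\le r\le1,\\[2pt] 0,&r\ge1.\end{cases}\tag{1}$$
For each $r$, one procedure attains this exponent for all $\zeta$ at once.

We now relate these results to earlier work. Hiding a single change between the pulls of an inferior arm is the idea behind the $\sqrt T$ lower bound of Garivier and Moulines [10]. We hide polynomially many changes, including ones that the policy samples. Marinov and Zimmert [11] show that adaptation to the number of switches is impossible against an adaptive adversary. Our instances are oblivious, so adaptation is possible, and the question is what it requires. Mendelson and Tadmor [12] construct bad instances for specific classical algorithms. Gafni, Iyengar and Zeevi [13] study multiple change-points under full observation. Boone [14] studies regret over sliding windows in stationary bandits, a notion close to our burst length. To our knowledge, no earlier result relates burst length to dynamic regret.

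The function $\psi$ is a reparametrization of the detection boundary for sparse Gaussian mixtures, due to Ingster [15] and Donoho and Jin [16]. Our lower bound adapts the moment method of that literature to adaptive sampling, and one of our tests is a single-threshold form of higher criticism [16]. The critical burst length has the form of the classical detection delay of Lorden [17]. Random bursts at several scales and tests that compare windows come from [7], [8].

## II. Lower Bounds on Regret Without Change-Point Separation

The two theorems of this section apply to arbitrary adaptive and randomized policies. Their proofs are in Appendix A.

Fix a stationary instance, with law $\mathbb P_0$, in which arm 1 is optimal and arm 2 is suboptimal with reward law $F_0$. Fix $J$ consecutive *blocks* of time, each at least $\ell$ steps long. The last block ends at $T$, and the first starts either at time 1 or after time $\ell$. For $s>1$, the Rényi divergence of a law $F_1\ll F_0$ is
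$$D_s=\frac1{s-1}\log\int\Big(\frac{dF_1}{dF_0}\Big)^s dF_0 .$$
It is nondecreasing in $s$. If it is finite for some $s>1$, it tends to $\mathrm{KL}(F_1\|F_0)$ as $s\downarrow1$.

**Theorem 1 (short bursts).** *Let the mean of $F_1$ exceed that of arm 1 by $g>0$, and let $s\in(1,2]$. Let $E$ be an event with $\mathbb P_0(E)\ge p>0$ on which no block contains more than $b$ pulls of arm 2. Suppose that*
$$\frac{16}p\le M\le\frac{(s-1)p^2}{4}\big(Je^{-bD_s}\big)^{1-1/s}.\tag{2}$$
*Then there is an instance, in which arm 2 switches between $F_0$ and $F_1$ and nothing else changes, such that*
$$N_T\le4M,\qquad L_T\ge\ell,\qquad \mathbb P(E)\ge\frac p4,\qquad R_T\ge\frac{pg(\ell-b)M}{8}.\tag{3}$$

If most pulls are alone in their block, many more changes can be hidden. Call a pull of arm 2 in a block a *repeat* if it is not the first such pull in that block. Let $\mathcal I_0$ be the stationary Bernoulli instance in which arm 1 has mean $1/2$ and all other arms have mean $1/4$.

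**Theorem 2 (isolated pulls).** *On $\mathcal I_0$, let $E$ be an event with $\mathbb P_0(E)\ge p>0$ on which there are at most $q$ repeats. Suppose that $M:=J/(12(q+1))\ge16/p$. Then some Bernoulli instance satisfies (3) with $g=1/4$ and $b=q+1$.*

We apply these theorems to the DAB procedure of [1]. Until its first alarm, that procedure pulls each arm once every $P=\lceil A/\alpha_1\rceil$ steps, where $\alpha_1=\alpha_0\sqrt{A\log T/T}$. The remaining steps go to $\mathcal B$, which sees only its own samples. A copy of $\mathcal D$ monitors each arm, with false alarm probability at most $\delta_{\rm F}$ over the horizon.

**Corollary 1 (separation is necessary for DAB).** *Let $\mathcal D$ be any detector with $A\delta_{\rm F}\le1/4$. Let $\mathcal B$ be any algorithm with logarithmic regret on $\mathcal I_0$.*

1. *For every large $T$, some instance with $N_T\lesssim\sqrt{T/\log T}$ has $R_T\gtrsim T/\log T$.*

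*If $\mathcal B$ does not use the horizon, the following also hold for infinitely many $T$.*

2. *Some instance with $L_T\gtrsim\sqrt{T/\log T}$, and hence $N_T\lesssim\sqrt{T\log T}$, has $R_T\gtrsim T$.*
3. *Some instance with $L_T\ge c\sqrt{T\log T}$ and $N_T\le T^{1/5}$ has $R_T\gtrsim T^{7/10}$, although $\sqrt{N_TT}\le T^{3/5}$. Here $c>0$ depends only on $\alpha_0$.*

*In each case the sizes of the changes are bounded below by a constant. With probability at least $1/8$, no alarm is ever raised.*

*Proof.* Let $\bar n(t)\le C\log t$ be the expected number of pulls of arm 2 in $t\ge2$ rounds of $\mathcal B$ on $\mathcal I_0$. On this instance, an alarm has probability at most $1/4$.

For part 1, partition $[T]$ into blocks with lengths between $\ell=\lfloor P/2\rfloor$ and $2\ell$. Each block contains at most one forced pull of arm 2, so there are no more repeats than pulls of arm 2 by $\mathcal B$. Let $E$ be the event that there is no alarm and that $\mathcal B$ makes at most $q=4C\log T$ such pulls. Markov's inequality gives $\mathbb P_0(E)\ge1/2$. Theorem 2 applies with $\ell\asymp M\asymp\sqrt{T/\log T}$.

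If $\mathcal B$ does not use the horizon, then $\bar n(4^j)-\bar n(4^{j-1})\le2C$ for infinitely many $j$. Take $T=4^j$ large. Without an alarm, the times in $(T/2,T]$ correspond to rounds of $\mathcal B$ in $(T/4,T]$. Let $E$ be the event that there is no alarm and that $\mathcal B$ pulls arm 2 at most $q=8C$ times in $(T/2,T]$. Again $\mathbb P_0(E)\ge1/2$. Use $J=\lfloor T/(2\ell)\rfloor$ blocks of length $\ell$. Part 2 is then Theorem 2 with $\ell=P$.

For part 3, take $\ell=\lceil\sqrt{T\log T}/(20\alpha_0)\rceil$. On $E$, each block contains at most $b=\frac1{20}\log T+O(1)$ pulls of arm 2. With $F_1=\mathrm{Ber}(3/4)$ we have $D_2=\log(7/3)<1$. The upper limit in (2) at $s=2$ is therefore at least $T^{0.225-o(1)}$. Apply Theorem 1 with $M=T^{1/5}/4$.

The constructions in Appendix A change the mean of arm 2 by at least $1/2$. The only exception is the first change in part 2, whose size is a constant depending on $q$. ∎

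**Remark 1.** The index of GLR-klUCB [4] also uses the forced samples. On $\mathcal I_0$, with probability tending to one, the index of arm 2 is $1/4+o(1)$ throughout $(T/2,T]$, so arm 2 gets only forced pulls there. Theorem 2 with $q=0$ gives linear regret for its prior-free tuning at every large $T$.

**Remark 2.** The failure persists when change-points are random. Redraw the mean of arm 2 at each step with probability $T^{-\xi}$, where $0<\xi<1/2$. Use the two-point law from the proof of Theorem 2, which gives mean $3/4$ with probability $\phi\asymp1/\log T$. With probability tending to one, all intervals between redraws are shorter than $P$. Taking them as blocks, (8) below gives probability at least $1/4$ to the event $E$ of part 1. On $E$, arm 2 is pulled $O(\sqrt{T\log T})$ times. The time for which it is optimal has mean $\phi T$ and variance at most $\phi TP$. Hence $R_T\gtrsim T/\log T$.

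These instances never move the arm being exploited. A DAB procedure raises its exploration rate only after an alarm, so the cascade does not end.

Theorem 1 also constrains every policy that does succeed.

**Corollary 2 (bursts are necessary).** *Let the mean of $F_1$ exceed that of arm 1, and let $D_s<\infty$ for some $s>1$. Suppose that a procedure has $R_T\le T^{o(1)}\sqrt{(N_T+1)T}$, uniformly over the instances in which arm 2 switches between $F_0$ and $F_1$. Then for every $\varepsilon\in(0,1)$ there is an $\eta>0$ with the following property. On the stationary instance, with probability tending to one, some window of $\lfloor T^{1/2-\eta}\rfloor$ steps in $(T/2,T]$ contains more than*
$$b=\frac{(1-\varepsilon)\log T}{2\,\mathrm{KL}(F_1\|F_0)}$$
*pulls of arm 2.*

*Proof.* Choose $s\in(1,2]$ with $(1-\varepsilon)D_s\le(1-\varepsilon/2)\mathrm{KL}(F_1\|F_0)$. Put $\gamma=\varepsilon(1-1/s)/8$ and $\eta=\gamma/4$. Take $\ell=\lfloor T^{1/2-\eta}\rfloor$ and $J=\lfloor T/(2\ell)\rfloor$. For large $T$ we have $J\ge\sqrt T$, so $(Je^{-bD_s})^{1-1/s}\ge T^{2\gamma}$.

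Suppose the claim fails. Then there is a $p>0$ such that, for infinitely many $T$, no block contains more than $b$ pulls with probability at least $p$. Theorem 1 with $M=T^\gamma$ gives $N_T\le4T^\gamma$ and $R_T\gtrsim T^{1/2+3\gamma/4}$. This contradicts the assumed bound $T^{1/2+\gamma/2+o(1)}$. ∎

The guarantee at $N_T=0$ allows only $T^{1/2+o(1)}$ expected pulls of arm 2 in total. An average window of this length therefore contains $o(1)$ pulls. For unit-variance Gaussian rewards with best mean below 1, the mean of $F_1$ can approach that of arm 1. The required burst length then approaches $\log T/\Delta_2^2$.

## III. The Burst DAB Procedure

We now give a procedure that matches these bounds. It consists of a learner, a forced exploration schedule and a detector. Put
$$\lambda=\log T,\qquad w(n)=\sqrt{10\lambda/n}.$$
Given a burst parameter $r>0$, define
$$\kappa=\min\{4r,1\},\qquad \pi_0=\mathbb P\big(|\mathcal N(0,1)|>\sqrt{\kappa\lambda}\big),\qquad \beta=\lambda^2T^{(1-\kappa)/4}.$$

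Time is grouped into *frames* of $A$ steps, and the $a$-th step of a frame belongs to arm $a$. To *sample* an arm in a frame is to pull it at its own step and record the reward. If an arm is not sampled, its step is spent on any active arm, and that reward is not recorded. The procedure runs in phases. Each phase discards all earlier data and ends after $H$ frames or at an alarm.

**Algorithm 1 (one phase, with parameters $H$ and $\rho$).** Put $K=\lambda^2\sqrt H$ and make all arms active.

1. *Learning.* Sample every active arm in every frame. Let $S_a(n)$ be the sum of the samples of an active arm $a$ after $n$ frames. Retire $a$ as soon as $\max_{a'\text{ active}}S_{a'}(n)-S_a(n)\ge K$, and store
$$n_a=n,\qquad x_a=\frac{S_a(n)}n,\qquad \hat\Delta_a=\frac Kn-w(n),\qquad b_a=\Big\lceil\frac{\rho\lambda}{\hat\Delta_a^2}\Big\rceil .$$

2. *Forced exploration.* A retired arm has the scales $\mathcal M_a=\{b_a\}\cup\{2^i:\lambda^2\le2^i<b_a\}$. For each $m\in\mathcal M_a$, cut frames $n_a+1,\dots,H$ into *cells* of $m$ frames, dropping any remainder. Request each cell independently with probability $p_m=\frac14\sqrt{m/H}$. Grant a request unless one of the preceding $d_m=\lfloor1/(2p_m)\rfloor$ cells of that arm and scale was requested. Sample $a$ throughout every granted cell. A granted cell of scale $b_a$ is a *long burst*.

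3. *Scan test.* Associate the interval $[\bar X-w(n),\bar X+w(n)]$ with every run of $n$ consecutive samples of an arm, where $\bar X$ is the average of the run. After each frame, raise an alarm if the intervals of some arm have no common point.

4. *Count test (first phase only).* A long burst of arm $a$ with average $\bar X$ is *loud* if $\sqrt{b_a}\,|\bar X-x_a|>\sqrt{\kappa\lambda}$. Raise an alarm if more than $j\pi_0+\beta$ of the first $j$ long bursts of some arm are loud.

The first phase uses $H=T$ and $\rho=r$. All later phases use $\rho=160$. The value of $H$ is reset to 1 after an alarm and doubled after a phase without one.

When $r$ is small, a single burst cannot certify a change. The count test pools weak evidence from many missed changes and so ends the cascade. After an alarm, the procedure regards the environment as non-stationary and uses longer bursts.

## IV. Regret Analysis of the Burst DAB Procedure

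The following property makes precise what it means to limit bursts.

**Property 1 ($r$-limited bursts).** On every stationary Gaussian instance, for every suboptimal arm $a$ and every $\eta\in(0,1/2)$, the following holds with probability tending to one. No window of $\lfloor T^{1/2-\eta}\rfloor$ steps in $(T/2,T]$ contains more than $(r+\eta)\log T/\Delta_a^2$ pulls of $a$.

Here and below, Gaussian rewards have unit variance. The property does not restrict the initial learning period or the behavior on non-stationary instances.

**Theorem 3.** *Fix $r>0$. Assume that the rewards are Gaussian or that $r>1$.*

*(a) For every PS-MAB instance, with no condition on separation, gaps or change sizes, the procedure of Section III satisfies*
$$R_T\le C(\log T)^4\sqrt T\Big(\sqrt{N_T+1}+\min\{N_T+1,\,T^{\psi(r)}\}\Big)\tag{4}$$
*for $T\ge T_0$, where $C$ and $T_0$ depend only on $A$ and $r$.*

*(b) On every fixed stationary instance, the following holds with probability tending to one. There is no alarm, and each window of $\lfloor\sqrt T\rfloor$ steps in $(T/2,T]$ contains at most $(r+o(1))\log T/\Delta_a^2$ pulls of each suboptimal arm $a$.*

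The proof is in Appendix B. For $r>1$, the bound (4) is $\tilde O(\sqrt{(N_T+1)T})$ for all sub-Gaussian rewards. Together with Corollary 2, this identifies $\log T/\Delta_a^2$ as the critical burst length for the sub-Gaussian class, including the constant. Below that length, the two bounds still match for Gaussian rewards.

**Corollary 3 (exact regret exponent).** *Fix $r>0$ and $\zeta\in[0,1)$. Let $W_T$ be the largest regret of a procedure over Gaussian instances with $N_T\le T^\zeta$. Every procedure with Property 1 satisfies*
$$\liminf_{T\to\infty}\frac{\log W_T}{\log T}\ge\chi(\zeta,r).\tag{5}$$
*The procedure of Section III has Property 1 and satisfies $\log W_T/\log T\to\chi(\zeta,r)$ for every $\zeta$.*

*Proof.* Theorem 3 gives Property 1 and the upper bound. By the standard minimax bound [1, Theorem 2], every policy has regret $\Omega(\sqrt{(N+1)T})$ on some Gaussian instance with at most $N$ changes. This gives the exponent $(1+\zeta)/2$ in (5).

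It remains to obtain the exponent $1/2+\gamma$ whenever $0<\gamma<\min\{\zeta,\psi(r)\}$. In this case $r<1$. With $s=\min\{2,r^{-1/2}\}$, direct substitution gives
$$\psi(r)=\tfrac12\big(1-1/s-(s-1)r\big).\tag{6}$$
Give arm 1 mean $1/2$ and all other arms mean $1/4$. Take
$$F_1=\mathcal N(\tfrac12+\eta,1),\qquad \ell=\lfloor T^{1/2-\eta}\rfloor,\qquad J=\lfloor T/(2\ell)\rfloor,\qquad b=16(r+\eta)\log T .$$
By Property 1, Theorem 1 applies with $p=1/2$. Since $D_s=s(1/4+\eta)^2/2$ and $J\ge\sqrt T$,
$$\big(Je^{-bD_s}\big)^{1-1/s}\ge T^{\frac12(1-1/s-(s-1)r')},\qquad r'=(r+\eta)(1+4\eta)^2 .$$
For small $\eta$, this exponent exceeds $\gamma$ by (6). Taking $M=T^\gamma$ gives $N_T\le T^\zeta$ and $R_T\gtrsim\eta T^{1/2-\eta+\gamma}$ for large $T$. Let $\eta\downarrow0$. ∎

Thus, for $r<1$, the regret is polynomially suboptimal exactly when $0<\zeta<2\psi(r)$. As $r\downarrow0$, the loss is largest at $N_T=T^{1/4}$, where the regret is $T^{3/4}$ in place of $T^{5/8}$. The obstruction does not depend on the schedule being deterministic. Independent exploration with probability $\tilde O(T^{-1/2})$ per step also meets the window condition of Property 1 for every $r>0$.

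## V. Conclusions

The separation condition for DAB procedures reflects a limitation of evenly spaced exploration, and a better detector cannot remove it. Near-optimal regret for an unknown number of changes requires exploration in bursts. We determined the critical burst length for sub-Gaussian rewards and the regret exponent for every burst parameter $r>0$ for Gaussian rewards.

We did not optimize the logarithmic factors in (4) or the dependence on $A$, and (4) does not improve on the regret of algorithms with unrestricted bursts. Theorem 1 holds for general reward laws. Whether its Rényi exponent is attained in other exponential families remains open.

## Appendix A: Proof of Theorems 1 and 2

Declare each block *high* independently with probability $\phi=M/J$. Arm 2 has law $F_1$ in high blocks, a law $F_-$ specified below in the other blocks, and law $F_0$ before the first block. The other arms do not change. Let $\mathbb P_1$ be the law of the interaction, including the internal randomness of the policy, averaged over the choice of high blocks.

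It suffices to prove that
$$\mathbb P_1(E)\ge p/2.\tag{7}$$
Indeed, by Chebyshev's inequality, the number of high blocks lies outside $[M/2,3M/2]$ with probability at most $4/M\le p/4$. So (7) yields a fixed set of high blocks, with size in this range, under which $\mathbb P(E)\ge p/4$. That instance has at most $3M+1\le4M$ changes, and $L_T\ge\ell$. On $E$, each high block contributes regret at least $g(\ell-b)$. This gives (3).

**Theorem 1.** Take $F_-=F_0$. Modify the policy so that, when it is about to exceed $b$ pulls of arm 2 in a block, it pulls arm 1 from then on. Intersect $E$ with the event that this never happens. The probability of $E$ is unchanged on every instance, so we may work with the modified policy.

Let $Z_i$ be the product of $dF_1/dF_0$ over the rewards of arm 2 observed in block $i$. Then
$$\Lambda:=\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i=1}^J\big(1+\phi(Z_i-1)\big).$$
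Under $\mathbb P_0$, given the history before block $i$, the variable $Z_i$ is a likelihood ratio martingale stopped after at most $b$ samples. By optional stopping, its conditional mean is 1. The $s$-th power is a submartingale, so the conditional mean of $Z_i^s$ is at most $\Gamma=e^{(s-1)bD_s}$.

For $y\ge-1$ and $s\in(1,2]$,
$$(1+y)^s\le1+sy+|y|^s .$$
To check this, note that the right side minus the left side vanishes at 0. By subadditivity of $u\mapsto u^{s-1}$, it is nondecreasing for $y\ge0$ and nonincreasing on $[-1,0]$.

Since $|Z_i-1|^s\le Z_i^s+1$, the $s$-th power of each factor of $\Lambda$ has conditional mean at most $1+2\phi^s\Gamma$. Jensen's inequality and (2) now give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{\log\mathbb E_0\Lambda^s}{s-1}\le\frac{2J\phi^s\Gamma}{s-1}=\frac{2M^s}{(s-1)(Je^{-bD_s})^{s-1}}\le\frac{p^2}2 .$$
By Pinsker's inequality, the total variation distance is at most $p/2$. This proves (7). ∎

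**Theorem 2.** Take
$$F_1=\mathrm{Ber}(3/4),\qquad F_-=\mathrm{Ber}\Big(\frac{1-3\phi}{4(1-\phi)}\Big),$$
so that $\phi F_1+(1-\phi)F_-=F_0$. A block with at most one pull of arm 2 then contributes the factor 1 to $d\mathbb P_1/d\mathbb P_0$.

Since $F_1\le3F_0$ pointwise, we have $(1-\phi)F_-\ge(1-3\phi)F_0$. A block with $j\ge2$ pulls therefore contributes at least $(1-3\phi)^j\ge(1-3\phi)^{2(j-1)}$. Such a block contains $j-1$ repeats. Hence, on $E$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}\ge(1-3\phi)^{2q}\ge1-6\phi q\ge\frac12,\tag{8}$$
which proves (7). ∎

## Appendix B: Proof of Theorem 3

Throughout, $T$ is large and $C$ denotes constants depending only on $A$ and $r$.

### A. Preliminaries

Let $\mu_a(f)$ be the mean of arm $a$ at its own step in frame $f$, and let $\mu^*(f)=\max_a\mu_a(f)$. The vector $\mu(f)$ changes at most $2N_T$ times. Define the *cost* of frame $f$ as
$$\sum_{a\text{ sampled in }f}\big(\mu^*(f)-\mu_a(f)\big).$$
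Every step of a frame is spent on an arm sampled in that frame. A frame with no change-point inside it therefore has regret at most $A$ times its cost. All remaining steps contribute at most $A(N_T+1)$. It suffices to bound the expected total cost.

Let $\mathcal G$ be the event that, for every arm and every run of $n$ consecutive samples, the average noise is at most $w(n)$ in absolute value. Sampling decisions are predictable. For a given arm, starting frame and $n$, the sub-Gaussian martingale bound gives failure probability at most $2T^{-5}$. Hence $\mathbb P(\mathcal G^c)\le2AT^{-3}$.

For $n\le H$ we have $nw(n)\le\sqrt{10\lambda H}\le K/4$. Therefore
$$\hat\Delta_a\ge\frac{3K}{4n_a}\ge3w(n_a).\tag{9}$$
In particular $b_a\le H$, so $p_m\le1/4$ at every scale. On $\mathcal G$, retirement implies $K\le n_a+2n_aw(n_a)\le n_a+K/2$. Thus
$$n_a\ge K/2,\qquad w(n_a)\le1/2,\qquad \sqrt{b_a}\le C\sqrt\lambda\,n_a/K .\tag{10}$$

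Two granted cells of scale $m$ have at least $d_m\ge\sqrt{H/m}$ cells between them. So at most $2\sqrt{H/m}$ are granted, and a retired arm is sampled at most $C\sqrt{b_aH}$ more times.

**Lemma 1.** *Let $h\ge20\lambda$. Among any fixed set of at least $8h/p_m$ cells of scale $m$, at least $h$ are granted, except with probability $T^{-5}$.*

*Proof.* Each cell is granted with probability at least $p_m(1-d_mp_m)\ge p_m/2$. Divide all cells into consecutive groups of $d_m$. A group contains at most one grant, and its grants depend only on the requests in that group and the preceding one. Groups of the same parity are therefore independent. One parity contains at least half of the given set. The number of grants in that half is a sum of independent Bernoulli variables with mean at least $2h$. By the Chernoff bound, it falls below $h$ with probability at most $e^{-h/4}$. ∎

### B. The cost of one phase

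Work on $\mathcal G$. Discard the last frame of the phase, which costs at most $A$, and number the others $1,\dots,\tau$. No alarm occurs in these frames. A *piece* is a maximal subinterval of $[1,\tau]$ on which $\mu(f)$ is constant. Let $Q$ be the sum of the square roots of the lengths of the pieces.

For each arm $a$, choose a point $y_a$ common to all its intervals at frame $\tau$. On any run of $n$ samples of $a$, the average of the true means is within $2w(n)$ of $y_a$. Let $v=\max_ay_a$, attained by arm $c$.

Suppose that $a$ is retired by frame $\tau$. The leading arm at frame $n_a$ has average at least $x_a+K/n_a$, so
$$v\ge x_a+\hat\Delta_a .\tag{11}$$
Also $y_a\le x_a+w(n_a)<v$ by (9). Hence arm $c$ is active throughout.

The cost of the frames $1,\dots,\tau$ is at most
$$\sum_a\ \sum_{f\le\tau:\ a\text{ sampled}}\big(v-\mu_a(f)\big)\ +\ A\sum_a\sum_{f\le\tau}\big(\mu_a(f)-v\big)_+ .\tag{12}$$

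*The first term.* An arm sampled $k$ times contributes at most $k(v-y_a)+2kw(k)\le k(v-y_a)+K/2$.

- If $a$ is not retired, then $S_c(\tau)-S_a(\tau)<K$. So $v-y_a\le K/\tau+2w(\tau)$, and the contribution is at most $2K$.
- If $a$ is retired, then $S_c(n_a)-S_a(n_a)\le K+1+2w(1)\le2K$, because $a$ was not retired one frame earlier. So $v-y_a\le3K/n_a$. Since $k\le n_a+C\sqrt{b_aH}$, the contribution is at most $CK$ by (10).

*The second term.* If $a$ is active during $k$ frames of a piece, its mean there is at most $v+2w(k)$. These frames contribute at most $C\sqrt\lambda\,Q$ in total. For later frames, put $\theta(f)=\mu_a(f)-x_a$. By (11), they contribute at most
$$U_a=\sum_{n_a<f\le\tau}\theta(f)\,\mathbf 1\{\theta(f)\ge\hat\Delta_a\}.$$

The cost of the phase is therefore at most
$$C\Big(K+\sqrt\lambda\,Q+\sum_{a\text{ retired}}U_a\Big).\tag{13}$$

### C. The cost of missed changes

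Fix a retired arm $a$ and condition on the history up to its retirement. The function $\theta$ is then deterministic. We may draw all later requests and potential rewards of $a$ in advance, independently of that history.

The scan test has the following consequence.

> **(∗)** On $\mathcal G$, an alarm follows any run of $k$ samples on which $\theta$ is constant and at least $\max\{4w(k),\hat\Delta_a\}$.

Indeed, the lower end of the interval of this run is at least $x_a+\theta-2w(k)\ge x_a+\theta/2$. By (9), this exceeds $x_a+w(n_a)$, the upper end of the interval of the first $n_a$ samples.

Consider the frames with $\theta(f)\ge\hat\Delta_a$. Call such a frame *strong* if $4w(m)\le\theta(f)$ for some $m\in\mathcal M_a$, and let $m(f)$ be the smallest such $m$. Otherwise call it *weak* and put $m(f)=b_a$. When $\rho=160$, we have $4w(b_a)\le\hat\Delta_a$. Weak frames therefore occur only in the first phase.

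On $\mathcal G$,
$$\theta(f)\le C\lambda/\sqrt{m(f)}.\tag{14}$$
For a weak frame, this follows from $\theta<4w(b_a)$. For a strong frame whose scale is not the smallest in $\mathcal M_a$, it follows from $\theta<4w(m(f)/2)$. The smallest scale is at most $2\lambda^2$, and there we use $\theta\le2$, which follows from (10).

Call a cell of scale $m$ *full* if $\mu(f)$ is constant on it, $\theta\ge\hat\Delta_a$ there, and $m(f)=m$. A full cell is strong or weak according to its frames. In a piece of length $k$ with scale $m$, at most $\min\{2m,k\}$ frames counted in $U_a$ lie outside the full cells contained in that piece. By (14), such frames contribute at most $C\lambda Q$ in total. Also by (14),
$$\text{any }\lceil8h/p_m\rceil\text{ full cells of scale }m\text{ contribute at most }Ch\lambda\sqrt H,\quad h\ge1.\tag{15}$$

*Strong cells.* For each scale $m$, apply Lemma 1 with $h=20\lambda$ to the first $\lceil8h/p_m\rceil$ strong full cells, if there are that many. Except with probability $T^{-5}$, one of them is granted, and (∗) ends the phase. Fewer than that many therefore lie in $[1,\tau]$. There are at most $2\lambda$ scales, so strong full cells contribute at most $C\lambda^3\sqrt H$ by (15).

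*Weak cells, first bound.* Here $H=T$. Apply Lemma 1 with $h=20\lambda$ to the first $\lceil8h/p_{b_a}\rceil$ weak full cells of each stationary interval. The granted cells lie in a run of $k\ge20\lambda b_a\ge20r\lambda^2/\hat\Delta_a^2$ samples inside that interval. For large $T$, we have $4w(k)\le\hat\Delta_a$, so (∗) applies. By (15), weak full cells contribute at most $C\lambda^2(N_T+1)\sqrt T$.

*Weak cells, second bound.* Put
$$\pi_1=\lambda^{-1}T^{-(\sqrt\kappa-\sqrt r)_+^2/2},\qquad h=8\beta/\pi_1=8\lambda^3T^{\psi(r)}.$$
The last equality holds because $(1-\kappa)/4+(\sqrt\kappa-\sqrt r)_+^2/2=\psi(r)$. Since $\pi_0\le T^{-\kappa/2}$, we have $\pi_1\ge2\pi_0$.

By Lemma 1, at least $h$ of the first $\lceil8h/p_{b_a}\rceil$ weak full cells are granted, except with probability $T^{-5}$. Condition on requests for which this happens. Let $j\le2\sqrt T$ be the number of long bursts up to the end of these cells, and let $Y$ be the number of loud ones among them. Long bursts are disjoint, so $Y$ is a sum of independent Bernoulli variables. We claim that
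$$\mathbb EY\ge j\pi_0+4\beta .\tag{16}$$

On a weak full cell, the statistic $\sqrt{b_a}(\bar X-x_a)$ has mean at least $\sqrt{r\lambda}$.

- Suppose $r\le1$, so the rewards are Gaussian. The statistic of every long burst is normal with variance 1. It is loud with probability at least $\pi_0$ whatever its mean, so changes elsewhere cannot cancel the signal. On a weak full cell it is loud with probability at least $\mathbb P(\mathcal N(0,1)>\sqrt{\kappa\lambda}-\sqrt{r\lambda})\ge\pi_1$. Hence $\mathbb EY\ge j\pi_0+h(\pi_1-\pi_0)$, which gives (16).
- Suppose $r>1$, so $\kappa=1$. By the sub-Gaussian bound, a granted weak full cell is loud with probability at least $1-e^{-(\sqrt r-1)^2\lambda/2}\ge\pi_1$. Hence $\mathbb EY\ge8\beta$. Since $j\pi_0\le2$, this gives (16).

The Chernoff bound gives $Y\ge\mathbb EY-\sqrt{10\lambda\,\mathbb EY}$, except with probability $T^{-5}$. The right side increases with $\mathbb EY$ in the range (16). Moreover $j\pi_0\le2\beta^2/\lambda^4$ and $\beta\ge\lambda^2$, so
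$$\sqrt{10\lambda(j\pi_0+4\beta)}=o(\beta).\tag{17}$$
Therefore $Y>j\pi_0+\beta$, and the count test ends the phase. By (15), weak full cells contribute at most $C\lambda^4T^{\psi(r)}\sqrt T$.

### D. Proof of part (a)

Over all phases, arms, scales and intervals, we have excluded $O(T^2)$ events of conditional probability at most $T^{-5}$. Together with $\mathcal G^c$, they contribute $O(1)$ to the regret. Outside these events, (13) and Section C bound the cost of a phase by
$$C\big(\lambda^3\sqrt H+\lambda Q\big).$$
The first phase has the additional term $C\lambda^4\sqrt T\min\{N_T+1,T^{\psi(r)}\}$.

On $\mathcal G$, the scan test cannot fire in a phase on which $\mu(f)$ is constant. There are therefore at most $2N_T+1$ alarms. After an alarm, and up to the next alarm or the horizon, the phases have $H=1,2,\dots,2^i$ for some $i$. Together they occupy at least $2^i$ frames, so their values of $\sqrt H$ sum to at most four times the square root of their total length. The Cauchy–Schwarz inequality gives
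$$\sum_{\text{phases}}\sqrt H\le C\sqrt{(N_T+1)T}.$$
There are $O(\lambda(N_T+1))$ phases, and hence $O(\lambda(N_T+1))$ pieces. The same inequality gives $\sum_{\text{phases}}Q\le C\sqrt{\lambda(N_T+1)T}$. This proves (4).

### E. Proof of part (b)

Fix a stationary instance. Constants may now depend on it. On $\mathcal G$, the scan test does not fire and no optimal arm is retired. While a suboptimal arm $a$ is active in the first phase,
$$\Big|\max_{a'\text{ active}}S_{a'}(n)-S_a(n)-n\Delta_a\Big|\le2nw(n)=o(K).$$
Consequently
$$n_a=(1+o(1))\frac K{\Delta_a},\qquad \hat\Delta_a=(1+o(1))\Delta_a,\qquad b_a=(r+o(1))\frac{\lambda}{\Delta_a^2}.$$

Condition on a history up to the retirement of $a$ that satisfies these estimates and $|x_a-\mu_a|\le w(n_a)$. The statistic of each long burst has mean $\epsilon=\sqrt{b_a}(\mu_a-x_a)$, where
$$\epsilon^2\le10\lambda b_a/n_a=O(T^{-1/2}).$$
For Gaussian rewards, the probability of being loud is an even function of $\epsilon$ with second derivative at most 1 in absolute value. It is therefore at most $\pi_0+\epsilon^2/2$. For $r>1$, it is at most $2e^{-(\sqrt\lambda-|\epsilon|)^2/2}=O(T^{-1/2})$.

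In both cases, the expected number of loud bursts among the first $j\le2\sqrt T$ is at most $j\pi_0+O(1)$. By Bernstein's inequality and (17), their number exceeds $j\pi_0+\beta$ with probability at most $T^{-5}$. A union bound over $j$ and $a$ shows that no alarm occurs, with probability tending to one.

On this event and $\mathcal G$, all suboptimal arms are retired before time $T/2$ and are afterwards pulled only in granted cells. Since $b_a<\lambda^2$, arm $a$ has the single scale $b_a$. Its bursts are separated by at least $d_{b_a}b_a\ge\sqrt T$ frames. A window of $\lfloor\sqrt T\rfloor$ steps in $(T/2,T]$ therefore contains at most $b_a$ pulls of $a$. ∎
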